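# The Pickup and Delivery Problem: Faces from Alternating Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of Ruland and Rodin's classification of the subtour elimination and precedence constraints of the single vehicle pickup and delivery polytope. With at least two customers, each such constraint either follows from the equations of the model or defines a proper face. Both classes are handled together by a chain of at most four vertices that alternates across the cut. The exactness of the integer program and the validity of the other two classes of inequalities are also proved.

**Keywords**—Integer programming, Pickup and delivery problem, Valid inequalities, Alternating chains.

## 1. INTRODUCTION

In the single vehicle Pickup and Delivery Problem (PDP), one vehicle must collect each customer at an origin and later leave that customer at a destination. Its routes are therefore Traveling Salesman Problem (TSP) tours that respect a partial order.

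Ruland and Rodin [1] modeled the PDP by degree equations and two classes of cut inequalities. Their main polyhedral result [1, Theorem 6.1] determines which of these inequalities are redundant and shows that all the others define proper faces. Their proof treats the two classes separately. It uses three route constructions to attain equality and five candidate partial routes to obtain strict inequality.

Here both classes are treated at once. Each cut has a short chain of the partial order that alternates between its sides. Every route contains this chain, which proves the inequality, and a single route construction attains equality. If the chain exhausts one side, the constraint is redundant. Otherwise one vertex from each side can be inserted, which gives strict inequality. Thus the list of redundant constraints can be read off the chain. The theorem needs at least two customers and a cut with two nonempty sides. These assumptions are unstated in [1], and Remark 6.2 shows that they are necessary.

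The other theorems of [1] are also proved below, in a few lines each. No result from the literature is used in any proof, and no claim is made about facets.

The closest later work is by Dumitrescu, Ropke, Cordeau, and Laporte [2] and Dumitrescu [3], who determine the dimension of the polytope and several classes of facets. The argument in [1] is the only direct proof of the classification known to me, and it is the basis of the comparison above. The completion of partial routes and the computation for redundant cuts follow [1]. The route attaining equality is an instance of the greedy step in precedence-constrained class sequencing [4,5]. Counting the exits from a set, as in Sections 6.2 and 6.3, is standard in directed models such as that of Balas, Fischetti, and Pulleyblank [6], whose precedence cycle breaking inequalities correspond to the generalized order constraints. Order matching constraints with more than two customers are also known [2,7]. The contribution of this paper is the unified proof.

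## 2. THE PICKUP AND DELIVERY PROBLEM

Let $N=\{1,\dots,n\}$, $n\ge1$, be the set of customers. The vertex set $V$ consists of the depots $+0,-0$ and the $2n$ *stops* $+i,-i$, $i\in N$. Vertices with a plus sign are *origins*, and those with a minus sign are *destinations*. The graph $G_n=(V,E)$ has an edge between any two stops, together with $(+0,-0)$ and the edges $(+0,+i)$ and $(-i,-0)$ for $i\in N$.

A *feasible partial route* is a sequence of distinct vertices from $+0$ to $-0$ in which $+i$ precedes $-i$ whenever both occur. If it contains all of $V$, it is a *feasible route*. A feasible route is identified with the Hamiltonian cycle of $G_n$ obtained by closing it with the edge $(+0,-0)$.

Each feasible partial route is a subsequence of a feasible route: put the missing origins just after $+0$ and the missing destinations just before $-0$. Such a route is called a *completion*.

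## 3. NUMBER OF FEASIBLE ROUTES

**THEOREM 3.1.** *There are $k_n=(2n)!/2^n$ feasible routes. Equivalently, $k_1=1$ and $k_n=n(2n-1)k_{n-1}$.*

PROOF. Exchanging $+i$ with $-i$, independently for each customer, divides the $(2n)!$ orderings of the stops into classes of size $2^n$. Exactly one ordering in each class is feasible. ∎

## 4. THE POLYTOPE AND ITS CUTS

The polytope $\mathrm{PDP}(G_n)\subset\mathbb R^E$ is the convex hull of the incidence vectors $x_R$ of the feasible routes $R$. A face is *proper* if it is neither empty nor the whole polytope.

For a set $F$ of edges, $x(F)$ is the sum of $x$ over $F$. For a set $S$ of vertices, $x(S)$ is the sum over the edges with both ends in $S$. Write $\bar S=V\setminus S$, let $[S:\bar S]$ be the set of edges between $S$ and $\bar S$, and let $\delta(v)$ be the set of edges at $v$. Cuts are indexed by

$$\mathcal U=\{U\subsetneq V\mid +0\in U\}.$$

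Fix $U\in\mathcal U$, and call $U$ and $\bar U$ the *sides*. For a feasible partial route $P$, let $\operatorname{cr}(P)$ be the number of changes of side along $P$, including the closing step from $-0$ to $+0$. Inserting a vertex into a sequence cannot reduce this number. Hence, for each feasible route $R$,

$$x_R([U:\bar U])=\operatorname{cr}(R)\ge\operatorname{cr}(P)\qquad\text{if $P$ is a subsequence of $R$.}\tag{1}$$

## 5. INTEGER PROGRAMMING FORMULATION

Call $U\in\mathcal U$ a *precedence set* if $-i\in U$ and $+i,-0\in\bar U$ for some $i\in N$. Put $\beta(U)=4$ for precedence sets and $\beta(U)=2$ for the others. The model of [1] is

$$x(+0,-0)=1,\qquad x(\delta(v))=2\quad(v\in V),\tag{2}$$

$$x([U:\bar U])\ge\beta(U)\quad(U\in\mathcal U).\tag{3}$$

Inequality (3) is a *subtour elimination constraint* when $\beta(U)=2$, and a *precedence constraint* when $\beta(U)=4$.

Associate with $U$ a *chain*

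$$K=\begin{cases}
\langle +0,+i,-i,-0\rangle, & \text{if $U$ is a precedence set, with $i$ as above},\\
\langle +0,c,-0\rangle, & \text{if $-0\in U$, with any $c\in\bar U$},\\
\langle +0,-0\rangle, & \text{otherwise}.
\end{cases}\tag{4}$$

The chain *alternates*: from $+0$ to $-0$, it changes side at every step. Its origins all precede its destinations, and $\operatorname{cr}(K)=\beta(U)$.

**THEOREM 5.1.** *A vector $x\in\{0,1\}^E$ is the incidence vector of a feasible route if and only if it satisfies (2) and (3).*

PROOF. A feasible route satisfies (2). It contains $K$ as a subsequence, so (1) gives (3).

Conversely, by (2), $x$ describes disjoint cycles covering $V$. By (3), the cycle through $+0$ contains every vertex. Deleting $(+0,-0)$ leaves a Hamiltonian path from $+0$ to $-0$. If $-i$ preceded $+i$ on this path, the initial segment ending at $-i$ would be a precedence set with cut value 2, contrary to (3). ∎

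## 6. FACIAL STRUCTURE OF $\mathrm{PDP}(G_n)$

The cut constraints are classified first. The remaining two classes then follow from a single counting identity.

### 6.1. Subtour Elimination and Precedence Constraints

As in [1], divide $\mathcal U$ into

$$\begin{aligned}
\mathcal U_1&=\{U\mid \text{one side is a single vertex or } \{+0,-0\}\},\\
\mathcal U_2&=\{U\mid \text{one side is } \{+0,-i\}\text{ or }\{+i,-0\}\text{ for some } i\in N\},\\
\mathcal U_3&=\{U\mid U\text{ is a precedence set}\}\setminus\mathcal U_2,\\
\mathcal U_4&=\mathcal U\setminus(\mathcal U_1\cup\mathcal U_2\cup\mathcal U_3).
\end{aligned}$$

The precedence sets are exactly the members of $\mathcal U_2\cup\mathcal U_3$.

**THEOREM 6.1.** *Let $n\ge2$.*

- *For $U\in\mathcal U_1$, the equation $x([U:\bar U])=2$ is a linear combination of the equations (2).*
- *For $U\in\mathcal U_2$, the equation $x([U:\bar U])=4$ is a linear combination of the equations (2).*
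- *For $U\in\mathcal U_3$, the inequality $x([U:\bar U])\ge4$ defines a proper face of $\mathrm{PDP}(G_n)$.*
- *For $U\in\mathcal U_4$, the inequality $x([U:\bar U])\ge2$ defines a proper face of $\mathrm{PDP}(G_n)$.*

PROOF. For the first two statements, let $S$ be the side named in the definition of $\mathcal U_1$ or $\mathcal U_2$. It spans no edge, except that $\{+0,-0\}$ spans the depot edge. Both statements therefore follow from

$$x([S:\bar S])=\sum_{v\in S}x(\delta(v))-2x(S).$$

Now let $U\in\mathcal U_3\cup\mathcal U_4$. Since (3) is valid, it remains to find one route giving equality and one giving strict inequality.

*Equality.* Let $C=\{-i\in U\mid i\in N,\ +i\in\bar U\}$. Starting at $+0$, visit the blocks

$$U\setminus(C\cup\{-0\}),\qquad \bar U\setminus\{-0\},\qquad C,\qquad \{-0\}$$

in this order, taking origins first within each block. A destination in the first block has its origin in that block, and every other destination comes after all the origins. So the route is feasible. Each block lies within one side, so there are at most four crossings. If $U$ is not a precedence set, then $C=\emptyset$ or $-0\in U$. In that case $\bar U$ is visited consecutively, and there are two crossings. Thus equality holds in (3).

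*Strict inequality.* A side contained in $K$ would consist of every second term of $K$. By (4), this would put $U$ in $\mathcal U_1\cup\mathcal U_2$. Hence there are stops $a\in U\setminus K$ and $b\in\bar U\setminus K$.

Insert $a$ and $b$ together into a gap between successive terms of $K$, in the order that keeps the sequence alternating. This adds two crossings. The gap can be chosen to make the result feasible, as follows.

If $a$ and $b$ can be taken from different customers, use the gap between the origins and the destinations of $K$. Either order is feasible there.

Otherwise $V\setminus K=\{+j,-j\}$ for some $j$, since a third stop could replace whichever of $a,b$ is on its side. Then $K$ has $2n\ge4$ terms. The alternating order of $a$ and $b$ reverses from one gap to the next, so in one of the first two gaps it is the feasible order $+j,-j$.

By (1), a completion of the resulting partial route has at least $\beta(U)+2$ crossings. ∎

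**REMARK 6.2.** The set $U=V$ must be excluded because its cut is empty. For $n=1$, the polytope is a point and has no proper face, although $\{+0,+1\}\in\mathcal U_4$. The assumption $n\ge2$ is used only to obtain strict inequality.

### 6.2. Generalized Order Constraints

Let $x$ be the incidence vector of a feasible route, and let $S$ be a set of stops. Denote by $e(S)$ the number of *exits* from $S$, that is, steps of the route from $S$ to $\bar S$. Each vertex of $S$ has exactly one successor, inside or outside $S$, so

$$x(S)+e(S)=|S|.\tag{5}$$

**THEOREM 6.3.** *Let $m\ge2$, and let $U_1,\dots,U_m$ be disjoint sets of stops. Suppose there are customers $i_1,\dots,i_m$ with $+i_l,-i_{l+1}\in U_l$ for every $l$, indices being taken modulo $m$. Then*

$$\sum_{l=1}^m x(U_l)\le\sum_{l=1}^m|U_l|-m-1$$

*is valid for $\mathrm{PDP}(G_n)$.*

PROOF. A feasible route exits each of the sets at least once. If $U_l$ is the first one it meets, it must leave $U_l$ to reach $+i_{l+1}\in U_{l+1}$, return for $-i_{l+1}$, and leave again. Hence $\sum_l e(U_l)\ge m+1$, and (5) gives the inequality. ∎

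**REMARK 6.4.** The condition $m\ge2$, implicit in [1], is necessary. For $m=1$ and $U_1=\{+1,-1\}$, the inequality would forbid the edge $(+1,-1)$.

### 6.3. Order Matching Constraints

The case $|I|=2$ of the next theorem gives Theorem 6.4 and Remark 6.5 of [1].

**THEOREM 6.5.** *Let $I\subseteq N$, and let $W$ be a set of stops with $+i\in W$ and $-i\notin W$ for all $i\in I$. Then*

$$x(W)+\sum_{i\in I}x(+i,-i)\le|W|$$

*is valid for $\mathrm{PDP}(G_n)$. The same holds if instead $-i\in W$ and $+i\notin W$ for all $i\in I$.*

PROOF. A feasible route can traverse $(+i,-i)$ only from $+i$ to $-i$. For $i\in I$ this is an exit from $W$, so the sum is at most $e(W)$, and (5) applies. In the second case these steps enter $W$, and the route enters $W$ as often as it exits. ∎
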